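# The Number of Products Needed in a Generalized Concave Multiplicative Program

Claude

*Autonomous unpublished manuscript*

**Abstract** Benson's algorithm maximizes a concave function plus $p$ products of positive concave functions by branching in $\mathbb R^p$. This article asks how many products are needed to express a given objective on a convex body in $\mathbb R^n$ exactly, when auxiliary variables are allowed. For an open dense set of $C^2$ objectives, the answer is the largest number of positive eigenvalues of the Hessian. Degenerate Hessians obey a different law. Suppose that, near the body, the Hessian is $\alpha$-Hölder, $0<\alpha\le1$, and has at most $k$ positive eigenvalues, $1\le k\le n$. Put $\sigma=k-1+2(n-k+1)/(2+\alpha)$. Then the worst-case number of products is $\lceil\sigma\rceil$ if $\sigma$ is not an integer, and is $\sigma$ or $\sigma+1$ otherwise. Sample problems show that the auxiliary variables cannot in general be omitted or chosen continuously.

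**Keywords** Global optimization · Multiplicative programming · Low-rank nonconvexity · Extended formulations · Hessian inertia

## 1 Introduction

### 1.1 Problem Statement

Benson [1] introduced the generalized concave multiplicative program

$$\text{(P)}\qquad \max_{z\in Z}\;F(z)=g(z)+\sum_{i=1}^p f_i(z)g_i(z).$$

Here $Z$ is compact and convex, the functions $g,f_i,g_i$ are finite and concave on the ambient space, and the factors $f_i,g_i$ are positive on $Z$. It is the counterpart for maximization of a problem of Konno, Kuno and Yajima [2]. Benson's algorithm branches in $\mathbb R^p$, whatever the dimension of $Z$. However, $p$ depends on how the objective happens to be written. We ask for its smallest possible value.

Throughout, $X\subseteq\mathbb R^n$ is a compact convex set with nonempty interior, and $f:X\to\mathbb R$ is continuous.

**Definition 1.1** A *formulation of $f$ with $p$ products*, $p\ge0$, is an instance of (P) in which $Z\subseteq\mathbb R^n\times\mathbb R^q$ projects onto $X$ and

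$$f(x)=\max\{F(x,y)\mid (x,y)\in Z\}\qquad\text{for all }x\in X.$$

The least such $p$ is the *product number* $\pi(f)$. The least $p$ attainable without auxiliary variables ($q=0$) is denoted by $\pi_0(f)$.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. When $f$ is $C^2$, the eigenvalues of $\nabla^2f(x)$ are $\lambda_1(x)\ge\dots\ge\lambda_n(x)$, and $\lambda_{n+1}=-\infty$. The number of positive eigenvalues is the *index* of $f$ at $x$. "Near $X$" means on an open set containing $X$.

### 1.2 Known Formulations

In [1], a quadratic of rank $p$ is written with $p$ products. Diagonalization lowers this count to the index, the parameter on which the algorithm of Vavasis [3] is based. For a general $C^2$ function, the usual device of subtracting $M|x|^2$ to obtain a concave function gives $n$ products (see Tuy [4]). Fewer are available when the nonconvexity is confined to a few fixed linear forms or intermediate functions, as in Konno, Thach and Tuy [5].

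A bound on the index supplies no such structure, because the directions of positive curvature may turn as $x$ moves. Other convexifying and concavifying representations appear in [6–8]. We know of no earlier determination of the number of products beyond the quadratic case.

### 1.3 Related Ideas

Our lower bounds use a quantitative form of the midpoint argument of Lubin, Vielma and Zadik [9]. That one square can encode a discrete choice is familiar from Pardalos and Vavasis [10]. The exponent $\sigma$ resembles the exponent $k+(n-k)/s$ in the quantitative Sard theorem for $C^s$ maps (Yomdin [11]). The choice of a local scale in Sect. 4, followed by partial minimization, is modeled on Fefferman and Phong [12]. For squares of metrics, Lemma 4.1 follows from a theorem of Balka and Keleti [13]; we prove the version that we need.

### 1.4 Purpose, Significance and Content

This article has three main results.

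First, for nonconcave $f$, the number $\pi(f)$ is the least dimension of a rectangle $H$ such that $f=\max_{u\in H}\Phi(\cdot,u)$, with $\Phi$ bounded, concave in $x$ and uniformly semiconvex in $u$. Thus every reformulation of this type can be put in the form (P) at no cost in dimension, and our lower bounds apply to all of them.

Second, if $f$ is $C^2$ with index at most $k\ge1$ near $X$, then $k$ products suffice, provided that $\lambda_k$ and $\lambda_{k+1}$ have no common zero in $X$. The turning of the eigenvectors is therefore no obstacle.

Third, without that proviso, a $C^2$ function of index at most one can require $n$ products. For $\alpha$-Hölder Hessians, we find the worst case exactly when $\sigma$ is not an integer, and to within one otherwise. For example, for Lipschitz Hessians of index at most one near $X$, it is $\lceil 2n/3\rceil$ whenever $3$ does not divide $n$.

These results are proved in Sects. 2, 3 and 4. Section 5 treats three sample problems, and Sect. 6 concludes.

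## 2 Problem Reformulation

Let $\mu$ be a finitely supported probability measure on $X$, with expectation $E$ and barycenter $\bar x$. For a vector-valued map $w$, put

$$J(\mu)=Ef-f(\bar x),\qquad V_w(\mu)=E|w|^2-|Ew|^2=\tfrac12E_xE_y|w(x)-w(y)|^2 .$$

**Definition 2.1** Let $S\subseteq X$. A map $w:S\to\mathbb R^p$ *controls* $f$ on $S$ when it is bounded and $J(\mu)\le V_w(\mu)$ for every such $\mu$ supported in $S$.

Continuity of $w$ is not required. Adding a constant vector to $w$ preserves control.

**Lemma 2.1** *Let $S\subseteq X$ be convex and let $w:S\to\mathbb R^p$ be bounded. Suppose that, for each $x\in S$, there is a concave function $\phi_x$ on $S$ with*

$$0\le f(y)-\phi_x(y)\le|w(y)-w(x)|^2\qquad\text{for all }y\in S.$$

*Then $\sqrt2\,w$ controls $f$ on $S$.*

*Proof* We have $f(\bar x)\ge\phi_x(\bar x)\ge E\phi_x\ge Ef-E_y|w(y)-w(x)|^2$. Average over $x$. □

**Theorem 2.1** *For $p\ge1$, the following are equivalent.*

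(i) *$f$ has a formulation with $p$ products.*

(ii) *Some map $w:X\to\mathbb R^p$ controls $f$ on $X$.*

(iii) *There is a compact convex set $Z\subseteq X\times(0,\infty)^p\times\mathbb R$ such that $f(x)=\max\{t+|v|^2\mid(x,v,t)\in Z\}$ for all $x\in X$.*

(iv) *There are a compact rectangle $H\subseteq\mathbb R^p$, a constant $C>0$ and a bounded function $\Phi$ on $X\times H$ such that $\Phi(\cdot,u)$ is concave, $\Phi(x,\cdot)+C|\cdot|^2$ is convex, and $f(x)=\max_{u\in H}\Phi(x,u)$ for all $x\in X$.*

*Proof* (i)⇒(ii). Each $h_i=\sqrt{f_ig_i}$ is positive and concave on $Z$, and $F=g+|h|^2$. For each $x$, choose an optimal point $z(x)=(x,y(x))$ and put $w(x)=h(z(x))$. Given $\mu$, the point $\bar z=Ez$ belongs to $Z$ and projects to $\bar x$. Therefore

$$f(\bar x)\ge g(\bar z)+|h(\bar z)|^2\ge Eg(z)+|Ew|^2=Ef-V_w(\mu).$$

(ii)⇒(iii). Translate $w$ so that all its coordinates are at least $1$. Let $Z$ be the closed convex hull of the points $(x,w(x),f(x)-|w(x)|^2)$, $x\in X$. Control says that $t+|v|^2\le f(x)$ on their convex hull. By continuity, this inequality holds on $Z$. Equality holds at the generating points.

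(iii)⇒(i). Take $g=t$ and $f_i=g_i=v_i$.

(iii)⇒(iv). Let $H$ contain all vectors $v$ that occur in $Z$, and put

$$\Phi(x,u)=\max\{t+2\langle u,v\rangle\mid(x,v,t)\in Z\}-|u|^2 .$$

(iv)⇒(ii). Choose a maximizer $u(x)$ for each $x$. Let $\Gamma(x)$ be the face of $H$ that contains $u(x)$ in its relative interior, and put $\phi_x=\Phi(\cdot,u(x))\le f$.

The convex function $u\mapsto\Phi(y,u)+C|u-u(y)|^2$ is at most $f(y)+C|u-u(y)|^2$, with equality at $u(y)$. An affine function supporting it on $\Gamma(y)$ at $u(y)$ must therefore be constant on $\Gamma(y)$. Hence

$$f(y)-\phi_x(y)\le C|u(x)-u(y)|^2\qquad\text{if }\Gamma(x)=\Gamma(y).$$

In all cases, $f(y)-\phi_x(y)\le2\sup|\Phi|$. Lemma 2.1 now applies to $w(x)=\sqrt C\,u(x)+c_{\Gamma(x)}$, where the finitely many vectors $c_\Gamma$ are chosen sufficiently far apart. □

The reformulation (P1) of [1] is of type (iv). Theorem 2.1 may thus be read as a converse to that construction.

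Call $T\subseteq X$ *$\epsilon$-separated* if, for any two distinct points of $T$, the function $f$ lies at least $\epsilon$ below its chord somewhere on the segment joining them.

**Corollary 2.1** *If $\pi(f)=p<\infty$, then every $\epsilon$-separated set has $O(\epsilon^{-p/2})$ points, uniformly for $0<\epsilon\le1$.*

*Proof* The proof of (i)⇒(ii) is valid also for $p=0$. Applying control to measures on two points gives $|w(x)-w(y)|^2\ge4\epsilon$ for distinct $x,y\in T$. The range of $w$ is a bounded subset of $\mathbb R^p$. □

## 3 Products and the Index

The first lemma shows that finitely many local descriptions can be combined without adding a product.

**Lemma 3.1** *Let $f$ be Lipschitz, let $p\ge1$, and let $X=S_1\cup\dots\cup S_N$. If $f$ is controlled on each $S_j$ by a map $w_j$ into $\mathbb R^p$, then $\pi(f)\le p$.*

*Proof* By passing to subsets, we may assume that the $S_j$ are disjoint. Let $L$ be a Lipschitz constant of $f$ and let $\Delta$ be the diameter of $X$. Translate the $w_j$ so that the convex hulls of their ranges are at mutual distance at least $\sqrt{2L\Delta}$. Let $w=w_j$ on $S_j$.

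Write $\mu=\sum_j m_j\mu_j$, where $\mu_j$ is a probability measure on $S_j$. Let $\bar x_j$ and $\bar w_j$ be the means of $x$ and $w$ under $\mu_j$. Since $|\bar x_j-\bar x|\le\Delta(1-m_j)$,

$$\begin{aligned}
J(\mu)&=\sum_jm_jJ(\mu_j)+\sum_jm_j[f(\bar x_j)-f(\bar x)]\\
&\le\sum_jm_jV_w(\mu_j)+L\Delta\sum_{i\ne j}m_im_j\\
&\le\sum_jm_jV_w(\mu_j)+\tfrac12\sum_{i\ne j}m_im_j|\bar w_i-\bar w_j|^2=V_w(\mu).
\end{aligned}$$

Apply Theorem 2.1. □

The second lemma supplies concave minorants where $k$ eigenvalues are positive, even if others vanish. We use orthonormal coordinates $(a,b)\in\mathbb R^k\times\mathbb R^{n-k}$.

**Lemma 3.2** *Let $U=\{x+(a,b)\mid |a|\le R,\ |b|\le R\}$, where $R>0$. Let $f$ be $C^2$ near $U$, with index at most $k$ on $U$. Suppose that*

$$\|\nabla^2f-\operatorname{diag}(A,B)\|\le\eta\quad\text{on }U,\qquad A\succeq2\eta I,$$

*where $\eta>0$ and $A,B$ are fixed symmetric matrices of orders $k$ and $n-k$. Put $w=A^{-1/2}\nabla_af$. Then there is a concave function $\psi$ on $U$ with*

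$$0\le f(y)-\psi(y)\le|w(y)-w(x)|^2\qquad\text{for all }y\in U.$$

*Proof* For $y=x+(a,b)\in U$, integration of the Hessian gives

$$\nabla_af(y)-\nabla_af(x)=Aa+e,\qquad |e|\le\eta|y-x|. \tag{1}$$

Let $\varphi(a,b)=f(y)-\langle\nabla_af(x),a\rangle$. Then $\varphi_{aa}\succeq A/2$. When $|a|=R$, (1) gives

$$\langle\nabla_a\varphi,a\rangle\ge(2-\sqrt2)\eta R^2>0.$$

Hence $\varphi(\cdot,b)$ has a unique minimizer $a(b)$ on the ball $|a|\le R$, and this minimizer is interior.

By the implicit function theorem, $\Psi(b)=\varphi(a(b),b)$ is $C^2$ for $|b|<R$, with Hessian $f_{bb}-f_{ba}f_{aa}^{-1}f_{ab}$. The index of $f$ equals $k$ plus the number of positive eigenvalues of this Schur complement. The complement is therefore negative semidefinite. Since $\Psi$ is continuous, it is concave on $|b|\le R$.

Put $\psi(y)=\langle\nabla_af(x),a\rangle+\Psi(b)$. Then $f-\psi=\varphi-\Psi\ge0$. With $\gamma=\nabla_af(y)-\nabla_af(x)$ and $\delta=a(b)-a$, strong convexity gives

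$$\Psi(b)-\varphi(a,b)\ge\langle\gamma,\delta\rangle+\tfrac14\delta^TA\delta\ge-\gamma^TA^{-1}\gamma=-|w(y)-w(x)|^2 .\qquad\square$$

**Theorem 3.1** *Let $f$ be $C^2$ near $X$, and let $1\le k\le n$.*

(i) *If the index is at least $k$ at some point of $X$, then $\pi(f)\ge k$.*

(ii) *If the index is at most $k$ near $X$, and $\lambda_k$ and $\lambda_{k+1}$ have no common zero in $X$, then $\pi(f)\le k$.*

*Proof* (i) By continuity, the point may be taken interior to $X$. Then $f$ is strongly convex on some $k$-dimensional disc in $X$. A grid in this disc, with spacing a suitable multiple of $\sqrt\epsilon$, is $\epsilon$-separated and has order $\epsilon^{-k/2}$ points. Apply Corollary 2.1.

(ii) By compactness and Lemma 3.1, it suffices to control $f$ on a relative neighborhood of each $z\in X$ by a map into $\mathbb R^k$. Choose coordinates in which $\nabla^2f(z)=\operatorname{diag}(A,B)$, where $A$ carries the $k$ largest eigenvalues.

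Suppose that $\lambda_{k+1}(z)<0$. For large $M$, the function $f-M|a|^2$ is concave on a ball about $z$. Thus $\sqrt M\,a$ controls $f$ on the part of $X$ in that ball.

Otherwise $\lambda_{k+1}(z)=0$, so that $\lambda_k(z)>0$. Put $\eta=\lambda_k(z)/2$, and let $S=\{x\in X\mid|x-z|\le R/2\}$. For small $R$, Lemma 3.2 applies at every $x\in S$, with the same map $w$ and with $U\supseteq S$. Lemma 2.1 gives control on $S$. □

**Corollary 3.1** *Let $f$ be $C^2$ near $X$, and let $k$ be its largest index on $X$. If $\lambda_{k+1}<0$ on $X$, then $\pi(f)=k$. This condition holds when the Hessian is nonsingular on $X$. It also holds on a set of functions that is open and dense in the $C^2$ norm on $X$.*

*Proof* For $k\ge1$, use Theorem 3.1. For $k=0$, the function is concave, and a truncated hypograph gives a formulation without products. The value of $k$ and the condition $\lambda_{k+1}<0$ together persist under small perturbations. For any $f$, the function $f-\epsilon|x|^2$ satisfies the condition for all small $\epsilon>0$. □

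## 4 Degenerate Hessians

We now allow $\lambda_k$ and $\lambda_{k+1}$ to vanish together. For $1\le k\le n$ and $0<\alpha\le1$, let $\mathcal F(k,\alpha)$ be the class of functions that, near $X$, have an $\alpha$-Hölder Hessian and index at most $k$. Put

$$s=2+\alpha,\qquad \sigma=k-1+\frac{2(n-k+1)}{s}. \tag{2}$$

**Theorem 4.1**

(i) *Every $f\in\mathcal F(k,\alpha)$ satisfies $\pi(f)\le\lfloor\sigma\rfloor+1$.*

(ii) *Some $f\in\mathcal F(k,\alpha)$ satisfies $\pi(f)\ge\lceil\sigma\rceil$.*

(iii) *Some $f\in C^2(\mathbb R^n)$, of index at most one everywhere, satisfies $\pi(f)=n$.*

The upper bound involves infinitely many local descriptions, so Lemma 3.1 no longer suffices. The following lemma takes its place.

**Lemma 4.1** *Let $D:X\times X\to[0,\infty)$ be bounded. Suppose that, for some $K\ge1$ and all $x,y,z\in X$,*

$$D(y,x)\le KD(x,y),\qquad D(x,z)\le K[D(x,y)+D(y,z)]. \tag{3}$$

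*Let $\rho>0$. Suppose that, for $0<\epsilon\le1$, the set $X$ is a union of $O(\epsilon^{-\rho/2})$ sets, within each of which $D\le\epsilon$. Then, for every integer $p>\rho$, there is a bounded map $w:X\to\mathbb R^p$ with $D(x,y)\le|w(x)-w(y)|^2$ for all $x,y\in X$.*

*Proof* Put $\theta=1/(2K)$. For $j\ge1$, form a set $T_j$ by taking one point from each member of the cover for $\epsilon=\theta^j$. Assign to each $a\in T_{j+1}$ a parent $a'\in T_j$ with $D(a',a)\le\theta^j$. If $b\in T_j$ is an ancestor of $a$, then $D(b,a)\le2K\theta^j$. This follows by induction on the number of generations, since $K(\theta^j+2K\theta^{j+1})=2K\theta^j$.

Given $x$, choose $a_l\in T_l$ with $D(a_l,x)\le\theta^l$ for every $l$. Since the $T_j$ are finite, there is a chain $b_j(x)\in T_j$, $j\ge1$, in which each term is the parent of the next and an ancestor of infinitely many $a_l$. By (3), $D(b_j(x),x)\le3K^2\theta^j$. Hence $b_j(x)=b_j(y)$ implies $D(x,y)\le6K^4\theta^j$. Consequently, $D(x,y)=0$ if the two chains coincide, and $D(x,y)=O(\theta^j)$ if they first differ at level $j$.

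Number each $T_j$ from $1$ to $|T_j|$ so that the parent maps are nondecreasing. Let $\nu_j(x)$ be the number of $b_j(x)$. Fix $\tau$ with $\rho<\tau<p$, and put

$$t(x)=\sum_{j\ge1}\theta^{j\tau/2}\nu_j(x).$$

This function is bounded, because $\tau>\rho$. If two chains first differ at level $j$, then all subsequent differences $\nu_l(x)-\nu_l(y)$ have the same sign as the first. Thus $|t(x)-t(y)|\ge\theta^{j\tau/2}$. After scaling $t$ into $[0,1)$, we obtain

$$D(x,y)=O\bigl(|t(x)-t(y)|^{2/\tau}\bigr).$$

Finally, group the binary digits of $t\in[0,1)$ into blocks $e_1,e_2,\ldots\in\{0,1\}^p$. Put $\gamma(t)=\sum_i\kappa^ie_i$, where $\kappa=2^{-p/\tau}<1/2$. If $t$ and $t'$ first differ in block $i$, then

$$|t-t'|^{1/\tau}\le\kappa^{i-1},\qquad|\gamma(t)-\gamma(t')|\ge\kappa^i\,\frac{1-2\kappa}{1-\kappa}.$$

A sufficiently large multiple of $\gamma(t(x))$ is the required map. □

### 4.1 Upper Bound

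*Proof of Theorem 4.1(i)* If $k=n$, then $\lfloor\sigma\rfloor+1=n$, and Theorem 3.1(ii) applies. Assume that $k<n$, so that $\sigma>k$.

After multiplying $f$ by a positive constant, we may assume that

$$\|\nabla^2f(x)-\nabla^2f(y)\|\le|x-y|^\alpha$$

on an open convex set $\Omega\supseteq X$ on which the index is at most $k$. Choose $0<r_0\le1$ so that $\Omega$ contains all points within distance $4r_0$ of $X$. We shall construct concave minorants $\phi_x$ and a function $D$ that bounds their errors and satisfies Lemma 4.1 with $\rho=\sigma$.

*Step 1. A first family of minorants.* Let $P(x)$ be the projection of $\nabla^2f(x)$ onto the positive semidefinite cone. Then $P(x)\succeq\nabla^2f(x)$ and $\|P(x)-P(y)\|\le|x-y|^\alpha$. Put

$$D_0(x,y)=(y-x)^TP(x)(y-x)+|y-x|^s .$$

The Hessian of $D_0(x,\cdot)$ at $y$ is at least $2P(x)+s|y-x|^\alpha I$, which is at least $\nabla^2f(y)$. Therefore

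$$f-M D_0(x,\cdot)\ \text{ is concave on }\Omega\text{ for every }M\ge1. \tag{4}$$

The Hölder bound on $P$, together with $|d|^\alpha|e|^2\le|d|^s+|e|^s$ and $|d+e|^s\le4(|d|^s+|e|^s)$, gives

$$D_0(y,x)\le2D_0(x,y),\qquad D_0(x,z)\le6[D_0(x,y)+D_0(y,z)]. \tag{5}$$

*Step 2. Cells.* For $x\in X$, put $r_x=0$ if $\lambda_k(x)\le0$. Otherwise, let $r_x$ be the largest number $r=2^{-j}r_0$, $j=0,1,\ldots$, with $8r^\alpha\le\lambda_k(x)$. There is a constant $C_0$ such that $\lambda_k(x)\le C_0r_x^\alpha$ on $X$.

We claim that, for $0<r\le r_0$,

$$\{x\in X\mid r_x\le r\}\ \text{ splits into }O(r^{-s\sigma/2})\text{ sets within which }D_0\le r^s. \tag{6}$$

To see this, fix a small constant $c>0$ and split the set into $O(r^{-n})$ parts of diameter at most $cr$. Choose a point $z$ in each part. Slice the part along each of the $k-1$ leading eigenvectors of $P(z)$ into slabs of width $cr^{s/2}$. The remaining eigenvalues of $P(z)$ are at most $C_0r^\alpha$. Hence, for $x,y$ in one of the resulting pieces,

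$$D_0(x,y)\le\bigl[(k-1)c^2\|P(z)\|+C_0c^2+2c^s\bigr]r^s\le r^s$$

when $c$ is small enough. The number of pieces is

$$O\bigl(r^{-n+(k-1)(1-s/2)}\bigr)=O(r^{-s\sigma/2}),$$

which proves (6).

For each $r=2^{-j}r_0$, use (6) to partition $\{x\in X\mid r_x=r\}$ into $O(r^{-s\sigma/2})$ *cells of scale $r$*, within which $D_0\le r^s$. Such a cell has diameter at most $r$. Each point with $r_x=0$ forms a cell by itself. For such a point, put $\phi_x=f-D_0(x,\cdot)$.

*Step 3. Better minorants in a cell of positive scale.* Let $Q$ be a cell of scale $r>0$, and fix $z\in Q$. Choose coordinates in which

$$\nabla^2f(z)=\operatorname{diag}(A,B),\qquad A\succeq8r^\alpha I,\qquad B\preceq0,$$

with $A$ of order $k$. Put $w_Q=A^{-1/2}\nabla_af$.

Let $x\in Q$, and let $U$ be the set in Lemma 3.2 with center $x$ and $R=2r$. It contains $Q$ and lies within distance $4r$ of $z$. The lemma therefore applies with $\eta=4r^\alpha$ and yields a concave function $\psi$ on $U$.

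For $y=x+(a,b)\in U$, we have $|y-x|^2\le8r^2$. Thus

$$a^TAa=(y-x)^TP(z)(y-x)\le D_0(x,y)+8r^s,$$

and the vector $e$ in (1) satisfies $e^TA^{-1}e\le16r^s$. It follows that

$$0\le f(y)-\psi(y)\le|w_Q(y)-w_Q(x)|^2\le2D_0(x,y)+48r^s\qquad(y\in U). \tag{7}$$

To obtain a minorant on all of $\Omega$, let

$$\chi=f-52[D_0(x,\cdot)-r^s],$$

which is concave by (4). Define $\phi_x=\min\{\psi,\chi\}$ on $U$ and $\phi_x=\chi$ on $\Omega\setminus U$.

If $|y-x|\ge3r/2$, then $D_0(x,y)\ge2r^s$, and so

$$2D_0(x,y)+48r^s\le26D_0(x,y)\le52[D_0(x,y)-r^s].$$

By (7), $\phi_x=\chi\le f$ at all such points. Hence $\phi_x$ is locally concave both in the interior of $U$ and outside the closed ball of radius $3r/2$ about $x$. These two open sets cover $\Omega$. Thus $\phi_x$ is concave on $\Omega$, and

$$0\le f(y)-\phi_x(y)\le52[D_0(x,y)+r^s]\qquad(y\in\Omega). \tag{8}$$

On $Q$ we have $\chi\ge f$, so that

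$$f(y)-\phi_x(y)\le|w_Q(y)-w_Q(x)|^2\le50r^s\qquad(y\in Q). \tag{9}$$

*Step 4. The function $D$.* Put

$$D_1(x,y)=52[D_0(x,y)+r_x^s+r_y^s].$$

Let $D(x,y)=|w_Q(x)-w_Q(y)|^2$ if $x$ and $y$ lie in the same cell $Q$, where $w_Q=0$ for cells of scale zero. Otherwise, let $D(x,y)=D_1(x,y)$. Then $D\le D_1$. By (8), (9) and the definition of $\phi_x$ at scale zero,

$$0\le f(y)-\phi_x(y)\le D(x,y)\qquad(x,y\in X). \tag{10}$$

We check (3) with $K=24$. The first inequality follows from (5). The second is clear if $x,y,z$ lie in one cell. Otherwise, (5) gives

$$D(x,z)\le6[D_1(x,y)+D_1(y,z)].$$

At most one of the pairs $(x,y)$ and $(y,z)$ lies within a cell. On such a pair, $D_1\le156r_y^s$, which is at most three times the value of $D$ on the other pair. This proves (3).

*Step 5. Counting.* Let $0<t\le r_0$. By (6), the points with $r_x\le t$ split into $O(t^{-s\sigma/2})$ sets within which $D\le156t^s$.

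Next consider a cell $Q$ of scale $r>t$. By (9), the set $w_Q(Q)\subseteq\mathbb R^k$ has diameter $O(r^{s/2})$. Thus $Q$ splits into $O((r/t)^{sk/2})$ sets within which $D\le t^s$. The total for all such cells is of order at most

$$\sum_{r=2^{-j}r_0>t}r^{-s\sigma/2}(r/t)^{sk/2}=t^{-s\sigma/2}\sum_{r=2^{-j}r_0>t}(t/r)^{s(\sigma-k)/2}=O(t^{-s\sigma/2}),$$

because $\sigma>k$. Lemma 4.1 therefore applies with $\rho=\sigma$ and $p=\lfloor\sigma\rfloor+1$. The result follows from (10), Lemma 2.1 and Theorem 2.1. □

### 4.2 Lower Bound

*Proof of Theorem 4.1(ii) and (iii)* We allow $2\le s\le3$, with $\sigma$ given by (2). Put $m=n-k+1$. After a translation and a dilation, assume that $[0,1]^n\subseteq X$.

Fix a smooth radial function $b:\mathbb R^m\to[0,1]$ that is nonincreasing in the radius, equals $1$ at the origin, and vanishes outside the unit ball. Its Hessian is negative semidefinite at the origin, and on the hyperplane orthogonal to the radius elsewhere. So $b$ has index at most one.

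For $j\ge3$, let $r_j=2^{-j^2}$ and $\epsilon_j=r_j^s/j$. The cube $(2^{-j},2^{1-j})^m$ contains $r_j^{-m+o(1)}$ disjoint closed balls of radius $r_j$. Let $C_j$ be the set of their centers. For $x'\in\mathbb R^{k-1}$ and $x''\in\mathbb R^m$, define

$$f(x',x'')=|x'|^2+\beta(x''),\qquad \beta(x'')=\sum_{j\ge3}\sum_{c\in C_j}\epsilon_j\,b\Bigl(\frac{x''-c}{r_j}\Bigr).$$

The summands have disjoint supports, and those of level $j$ have $C^2$ norm $O(1/j)$. The series therefore converges in $C^2$, and $f$ has index at most $k$ everywhere.

If $s>2$, the Hessians of the summands have uniformly bounded $\alpha$-Hölder seminorms. At most two summands contribute to the difference of the Hessians of $\beta$ at two given points. Hence $f\in\mathcal F(k,\alpha)$.

Let $G_j$ be a grid of spacing $2\sqrt{\epsilon_j}$ in $[0,1]^{k-1}$. We claim that $G_j\times C_j$ is $\epsilon_j$-separated. If two of its points have the same center $c$, the term $|x'|^2$ gives the required gap at their midpoint. If their centers differ, then $\beta$ equals $\epsilon_j$ at both ends of the segment and vanishes where the segment leaves the first ball. The convex term $|x'|^2$ can only enlarge this gap.

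The set $G_j\times C_j$ has

$$\epsilon_j^{-(k-1)/2-m/s+o(1)}=\epsilon_j^{-\sigma/2+o(1)}$$

points. Corollary 2.1 gives $\pi(f)\ge\sigma$, which proves (ii). For (iii), take $s=2$ and $k=1$. Then $\sigma=n$, while $\pi(f)\le n$ by Theorem 3.1(ii). □

**Remark 4.1** Every Lipschitz function satisfies $\pi(f)\le2n+1$. Indeed, if $L$ is a Lipschitz constant, apply Lemmas 4.1 and 2.1 with $\phi_x(y)=f(x)-L|y-x|$, $D(x,y)=2L|x-y|$ and $\rho=2n$. The construction above, with $k=s=1$, converges in $C^1$ and gives a Lipschitz function with $\pi(f)\ge2n$.

## 5 Sample Problems

The first example shows that Corollary 3.1 fails without auxiliary variables, even though the factors may be nonlinear and nonsmooth.

**Example 5.1** Let $f(x)=e^{-|x|^2}$ on the ball $|x|\le2$. Then $\pi(f)=1$ and $\pi_0(f)=n$.

The Hessian is $e^{-|x|^2}(4xx^T-2I)$, so Corollary 3.1 gives $\pi(f)=1$. The function $f-\sum_i(x_i+3)^2$ is concave on $\mathbb R^n$, so $\pi_0(f)\le n$.

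Suppose that $f=g+\sum_{i=1}^ph_i^2$ on the ball, where $h_i=\sqrt{f_ig_i}$ and $p<n$. Choose a supergradient of each $h_i$ at the origin, and a unit vector $v$ orthogonal to all of them. After replacing $v$ by $-v$ if necessary, the functions $g(tv)$ and $h_i(tv)$ are all concave and nonincreasing for $0\le t\le2$.

Let primes denote derivatives in $t$, and put $\varphi(t)=e^{-t^2}$. Positivity at $t=2$ gives $h_i\ge(2-t)|h_i'|$. Hence, for almost every $t\in(0,2)$,

$$(2-t)\varphi''\le2(2-t)\sum_i(h_i')^2\le2\sum_ih_i|h_i'|\le-\varphi' .$$

This says that $(2-t)(4t^2-2)\le2t$, which is false near $t=5/4$.

The next example shows that the jumps introduced in Lemma 3.1 cannot be avoided. In both remaining examples, $v\in\mathbb R^d$ and $Y$ is a symmetric $d\times d$ matrix.

**Example 5.2** Consider the cubic

$$f(v,Y)=v^TYv-\tfrac34|v|^2-9\|Y\|^2\quad\text{on}\quad X=\{|v|\le1,\ Y\succeq0,\ \operatorname{tr}Y\le1\}.$$

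Then $\pi(f)=1$. However, any formulation whose optimal auxiliary variables can be chosen continuously has at least $d$ products.

If $a$ is orthogonal to a leading eigenvector of $Y$, then $a^TYa\le|a|^2/2$. For such $a$, half the second derivative of $f$ in the direction $(a,B)$ is

$$a^TYa+2v^TBa-\tfrac34|a|^2-9\|B\|^2\le-\tfrac18|a|^2-\|B\|^2 .$$

Thus $\lambda_2<0$ on $X$. For a unit vector $v$, the value of $f$ at both points $(\pm v,vv^T)$ exceeds its value at their midpoint by $1/4$. So $f$ is not concave, and Corollary 3.1 gives $\pi(f)=1$.

A continuous choice of optimal auxiliary variables makes the map $w$ in the proof of Theorem 2.1 continuous. Control forces $w(v,vv^T)\ne w(-v,vv^T)$ for every unit vector $v$. By the Borsuk–Ulam theorem, a continuous map from the unit sphere of $\mathbb R^d$ to $\mathbb R^{d-1}$ identifies two antipodal points. Hence $p\ge d$.

The last example shows that, even for polynomials of degree four, the largest index on $X$ alone does not bound the product number.

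**Example 5.3** Put $W=Y-vv^T$, and consider

$$f(v,Y)=\tfrac12(\operatorname{tr}W)^2-\|W\|^2\quad\text{on}\quad X=\{Y\succeq vv^T,\ \operatorname{tr}Y\le1\}.$$

Then the index is at most two on $X$, but $\pi(f)\ge d/2$.

Half the second derivative in the direction $(a,B)$ is

$$\tfrac12(\operatorname{tr}W_1)^2-\|W_1\|^2+a^T[2W-(\operatorname{tr}W)I]a,\qquad W_1=B-av^T-va^T .$$

Since $W\succeq0$, this is nonpositive when $\operatorname{tr}W_1=0$ and $a$ is orthogonal to a leading eigenvector of $W$. These are two linear conditions, so the index is at most two.

The function $f$ vanishes at all points $(v,vv^T)$. At the midpoint of the points given by $v$ and $v'$, it equals $-|v-v'|^4/32$. A grid of spacing $(32\epsilon)^{1/4}$ in the unit ball therefore yields an $\epsilon$-separated set with order $\epsilon^{-d/4}$ points. Corollary 2.1 gives $\pi(f)\ge d/2$.

## 6 Concluding Remarks

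For an open dense set of $C^2$ objectives, the least branching dimension attainable in problem (P), with auxiliary variables, is the largest index, just as it is for quadratics. For degenerate objectives, the worst case also depends on the ambient dimension and on the smoothness, through (2).

These results concern dimension and do not give running-time bounds. The number of local pieces in Theorem 3.1 may be very large, and the formulations of Theorem 4.1 need not have finite descriptions.

Two questions remain unanswered. When $\sigma$ is an integer, Theorem 4.1 does not decide between $\sigma$ and $\sigma+1$. We also do not know whether $k$ products suffice for every real-analytic function of index at most $k$ near $X$. Example 5.3 bounds the index only on $X$ itself.
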